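# A short proof of asymptotic normality for kernel estimators of extreme regression risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Methni, Gardes and Girard obtained a central limit theorem for a two-bandwidth kernel estimator of the Regression Conditional Tail Moment, at levels tending to zero and for an extreme-value index of any sign. We give a short proof, in which Chebyshev's inequality and monotonicity reduce the estimator to a sum of independent variables. Besides their stated assumptions, we use two local conditions on which their own proof tacitly relies. Both are automatic when the right endpoint is finite. Neither can be removed in general: two heavy-tailed examples contradict the theorem as stated in their March 2017 preprint. Under the stated assumptions alone, we give necessary and sufficient conditions for its conclusion.

**Keywords:** Conditional tail moment, Kernel estimator, Bahadur representation, Asymptotic normality, Extreme-value analysis.

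**AMS 2000 subject classification:** 62G32, 62G30, 62E20.

## 1 Introduction

The risk carried by a positive loss $Y$ is commonly summarized by a high quantile and by the moments of the losses exceeding it. In the presence of a covariate $X$, these become the Regression Value at Risk (RVaR) and the Regression Conditional Tail Moment (RCTM). For levels tending to zero with the sample size, kernel estimation of the RVaR was studied in [4], and that of the RCTM in [5] for heavy tails. El Methni, Gardes and Girard [6, Theorem 2] then treated the RCTM for an extreme-value index of any sign, with separate bandwidths for the quantile and the moment.

Their proof, the only one we know of, inverts the tail moment function and establishes regular variation of the derivative of the inverse. It then transfers a central limit theorem to the inverted estimators and comes back by a Taylor expansion (Lemmas 1, 2, 4, 5, 6 and Theorem 1 of [6]).

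This note gives a direct argument. Losses close to a quantile $q$ satisfy $(Y/q)^b\simeq1$ for every $b$. A small change of threshold therefore moves the empirical tail probability and all normalized empirical tail moments by the same amount. Chebyshev's inequality proves this for deterministic thresholds, and monotonicity extends it to the estimated one. No tail moment function is inverted, no Taylor expansion is made, and the limit law of the estimated quantile is not needed.

The passage to the estimated threshold is Ghosh's argument [7] for the Bahadur representation [1], reproved here in a few lines. For the unconditional expected shortfall at a fixed level, linear expansions of this kind are classical [3], and it is known that no density is needed at the quantile [10]. We carry these ideas over to two bandwidths and vanishing levels.

The statement of [6, Theorem 2] needs a correction. Its proof uses two local regularity conditions that are missing from its hypotheses. We state weak forms of them, (B.1) and (B.2), and show that the theorem is false without them. We also characterize the cases in which the stated conclusion holds, and our proof covers all of these. Throughout, [6] means the March 2017 preprint, which we have not compared with the journal version.

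Section 2 fixes the notation, and Section 3 states the linear expansion and the limit theorem. Further consequences and the counterexamples are given in Section 4. The Appendix contains all proofs.

## 2 Regression risk measures

Let $(X,Y)\in\mathbb R^p\times(0,\infty)$ be absolutely continuous. Write $g$ for the density of $X$, and $f(\cdot|x')$, $\bar F(\cdot|x')$ for the density and survival function of $Y$ given $X=x'$. For $b\ge0$, set
$$\varphi_b(z|x')=\mathbb E\big(Y^b\,\mathbb I\{Y>z\}\mid X=x'\big).$$
Fix $x$ with $g(x)>0$ and a level $\alpha=\alpha_n$. Put
$$Q(u)=\mathrm{RVaR}(u|x)=\inf\{z:\bar F(z|x)\le u\},\qquad q=Q(\alpha),\qquad \mathrm{RCTM}_b=\varphi_b(q|x)/\alpha .$$

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Given a kernel $\mathcal K$, bandwidths $h=h_n$, $k=k_n$, and $\mathcal K_\ell=\ell^{-p}\mathcal K(\cdot/\ell)$, the estimators of [6] are
$$\hat q=\inf\Big\{z:\frac{\sum_i\mathcal K_k(x-X_i)\mathbb I\{Y_i>z\}}{\sum_i\mathcal K_k(x-X_i)}\le\alpha\Big\},\qquad
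\widehat{\mathrm{RCTM}}_b=\frac{\sum_i\mathcal K_h(x-X_i)Y_i^b\,\mathbb I\{Y_i>\hat q\}}{\alpha\sum_i\mathcal K_h(x-X_i)} .$$
They may be defined arbitrarily when a denominator vanishes. With $\underline\ell=\min(h,k)$ and $\bar\ell=\max(h,k)$, we study
$$\Delta_b=\frac1\varepsilon\Big(\frac{\widehat{\mathrm{RCTM}}_b}{\mathrm{RCTM}_b}-1\Big),\qquad \varepsilon=(n\underline\ell^{\,p}\alpha)^{-1/2}.$$
The rate is set by the smaller bandwidth, as in equations (38)–(39) of [6].

## 3 Main results

Let $E\subset[0,\infty)$ be finite and nonempty, $\bar b=\max E$, and $\mathcal L(E)=E\cup(E+E)$. Denote by $B(x,\ell)$ the closed ball for a fixed norm. For $\xi>0$, and with the convention $0/0=1$, define
$$\omega_b(\ell)=\sup\Big\{\Big|\frac{\varphi_b(z|x)}{\varphi_b(z|x')}-1\Big| : |z/q-1|\le\xi,\ x'\in B(x,\ell)\Big\}.$$
The following are the assumptions of [6, Theorem 2], where in addition $0\notin E$ and $\underline\ell/\bar\ell\to0$.

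**(A.1)** $Q$ is differentiable near $0$ and, for some $\gamma\in\mathbb R$, $Q'(tu)/Q'(u)\to t^{-\gamma-1}$ as $u\to0$, locally uniformly in $t>0$.

**(A.2)** $g$ is Lipschitz.

**(A.3)** $\mathcal K$ is a bounded density supported in the unit ball.

**(A.4)** $\alpha\to0$, $n\underline\ell^{\,p}\alpha\to\infty$, $2\bar b\gamma<1$ and, for some $\xi>0$,
$$n\bar\ell^{\,p}\alpha\Big(\bar\ell\vee\max_{b\in\mathcal L(E)}\omega_b(\bar\ell)\Big)^2\to0 .$$

The two additional conditions are:

**(B.1)** $\displaystyle\sup_{x'\in B(x,k)}\big|\bar F(q|x')/\alpha-1\big|=o(\varepsilon)$.

**(B.2)** $\displaystyle\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{x'\in B(x,h)}\frac{\varphi_{2\bar b}(Aq|x')}{\alpha q^{2\bar b}}=0$.

Let $\gamma_+=\max(\gamma,0)$, $c_b=1-b\gamma_+$ and $\kappa=\|\mathcal K\|_2^2/g(x)$. For $\ell\in\{h,k\}$, let
$$W_\ell=\mathcal K_\ell(x-X)/\mathbb E\,\mathcal K_\ell(x-X),$$
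with copies $W_{\ell,i}$. Our first result expresses $\Delta_b$ through two sums of independent variables,
$$Z_b=\frac1\varepsilon\Big(\frac1{n\varphi_b(q|x)}\sum_{i=1}^nW_{h,i}Y_i^b\,\mathbb I\{Y_i>q\}-1\Big),\qquad
U=\frac1\varepsilon\Big(1-\frac1{n\alpha}\sum_{i=1}^nW_{k,i}\,\mathbb I\{Y_i>q\}\Big).$$

**Theorem 1.** *Suppose (A.1)–(A.4) hold. If $U=O_{\mathbb P}(1)$, as is the case under (B.1), or if $\Delta_b=O_{\mathbb P}(1)$ for some $b\in E$, then*
$$\Delta_b=Z_b+c_bU+o_{\mathbb P}(1)\qquad\text{for all }b\in E .$$

Here $Z_b$ is the error that would be made if $q$ were known, and $c_bU$ is the cost of estimating $q$. The term with the smaller bandwidth dominates, which gives the theorem of [6].

**Theorem 2.** *Suppose (A.1)–(A.4) and (B.1) hold.*

*(i) If $h/k\to0$ and (B.2) holds, then $(\Delta_b)_{b\in E}\xrightarrow{d}\mathcal N(0,\kappa\Sigma^{(1)})$, where $\Sigma^{(1)}_{b,b'}=c_bc_{b'}/c_{b+b'}$.*

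*(ii) If $k/h\to0$, then $(\Delta_b)_{b\in E}\xrightarrow{d}\mathcal N(0,\kappa\Sigma^{(2)})$, where $\Sigma^{(2)}_{b,b'}=c_bc_{b'}$.*

The next result relates the additional conditions to the oscillations.

**Proposition 1.** *Suppose (A.1)–(A.4) hold.*

*(i) (B.1) holds if $\omega_0(k)=o(\varepsilon)$.*

*(ii) (B.2) holds if $\gamma\le0$, or if $\omega_a(h)\to0$ for some $a>2\bar b$ with $a\gamma_+<1$.*

*(iii) Both hold if the right endpoint of $Y$ given $X=x$ is finite, or if (A.4) remains true when the supremum defining $\omega_b$ runs over all $z\ge(1-\xi)q$.*

The oscillation bounds in (i) and (ii) are those used tacitly in [6]. Equation (39) there invokes Theorem 1 of that paper, which assumes a bound on $\omega_0(k)$ implying the one in (i). The Lyapounov step of its Lemma 5 applies expansion (28) at an order $a>2\bar b$. Neither $0$ nor $a$ belongs to the set $\mathcal L(E)$ of [6]. Theorem 2 thus asks for nothing beyond what the original proof uses.

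## 4 Applications

### 4.1 Equal bandwidths and quantile estimation

Theorem 1 places no condition on $h/k$, so it also covers the following.

**Corollary 1.** *Suppose (A.1)–(A.4) hold with $h=k$.*

*(i) Under (B.1) and (B.2), $(\Delta_b)_{b\in E}$ is asymptotically centred Gaussian with covariances $\kappa\,(c_bc_{b'}/c_{b+b'}+c_bc_{b'}-c_b-c_{b'})$.*

*(ii) If $E=\{0\}$, then $(nk^p/\alpha)^{1/2}f(q|x)(\hat q-q)\xrightarrow{d}\mathcal N(0,\kappa)$.*

For $\gamma>0$, the variances in (i) are those found in [5]. Part (ii) is [6, Theorem 1].

### 4.2 Sharpness of the conditions

Introduce
$$\mu_n=\mathbb E\,U,\qquad v_n=\frac{k^p}{\alpha}\,\mathbb E\big(W_k^2\,\mathbb I\{Y>q\}\big),\qquad \zeta_b=\frac{W_hY^b\,\mathbb I\{Y>q\}}{n\varepsilon\,\varphi_b(q|x)},$$
and the Lindeberg condition

**(L)** $n\,\mathbb E\big(\zeta_b^2\,\mathbb I\{\zeta_b>\delta\}\big)\to0$ for all $b\in E$ and $\delta>0$.

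**Proposition 2.** *Suppose only (A.1)–(A.4) hold.*

*(i) If $h/k\to0$, the limit in Theorem 2(i) holds if and only if $\mu_n\to0$ and (L) holds.*

*(ii) If $k/h\to0$, the limit in Theorem 2(ii) holds if and only if $\mu_n\to0$ and $v_n\to\kappa$.*

These requirements can fail.

**Proposition 3.** *Let $p=1$, $E=\{1\}$ and $\gamma=1/3$.*

*(i) For each of the regimes $h/k\to0$ and $k/h\to0$, there is a model satisfying (A.1)–(A.4) and (B.2) in which the limit in Theorem 2 fails.*

*(ii) There is a model with $h/k\to0$ satisfying (A.1)–(A.4) and (B.1) in which the limit in Theorem 2(i) fails.*

## References

[1] Bahadur, R.R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics*, **37**, 577–580.

[2] Bingham, N.H., Goldie, C.M., and Teugels, J.L. (1987). *Regular Variation*, Cambridge University Press.

[3] Chen, S.X. (2008). Nonparametric estimation of expected shortfall. *Journal of Financial Econometrics*, **6**, 87–107.

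[4] Daouia, A., Gardes, L., and Girard, S. (2013). On kernel smoothing for extremal quantile regression. *Bernoulli*, **19**, 2557–2589.

[5] El Methni, J., Gardes, L., and Girard, S. (2014). Nonparametric estimation of extreme risk measures from conditional heavy-tailed distributions. *Scandinavian Journal of Statistics*, **41**, 988–1012.

[6] El Methni, J., Gardes, L., and Girard, S. (2017). Kernel estimation of extreme regression risk measures. Preprint hal-01393519v2. Journal version: *Electronic Journal of Statistics*, **12** (2018), 359–398.

[7] Ghosh, J.K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics*, **42**, 1957–1961.

[8] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd edition, Springer.

[9] van der Vaart, A.W. (1998). *Asymptotic Statistics*, Cambridge University Press.

[10] Zwingmann, T., and Holzmann, H. (2016). Asymptotics for the expected shortfall. arXiv:1611.07222.

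## 5 Appendix: Proofs

### 5.1 Preliminary results

Theorems 1 and 2 rely on two textbook results.

- *Karamata's theorem* [2, Propositions 1.5.8–1.5.10]. Let $v>0$ be locally integrable on $(0,u_0]$ and regularly varying at $0$ with index $\rho$. Then $u\mapsto\int_u^{u_0}v$ is regularly varying at $0$ with index $\min(\rho+1,0)$. If $\rho>-1$, then $\int_0^uv\sim uv(u)/(\rho+1)$.
- *Lindeberg's theorem* [9, Proposition 2.27]. For each $n$, take $n$ independent copies of a random vector $\zeta$ depending on $n$. Suppose that $n\,\mathrm{cov}(\zeta)\to\Sigma$ and that $n\,\mathbb E(\zeta_j^2\,\mathbb I\{|\zeta_j|>\delta\})\to0$ for each coordinate $j$ and each $\delta>0$. Then their centred sum converges to $\mathcal N(0,\Sigma)$.

Assume (A.1)–(A.4), and let $C$ denote constants independent of $n$. Since $n\bar\ell^{\,p}\alpha\ge\varepsilon^{-2}\to\infty$, we have $\bar\ell\to0$ and $\omega_b(\bar\ell)=o(\varepsilon)$ for $b\in\mathcal L(E)$. For $\ell\in\{h,k\}$, the weight $W_\ell$ vanishes unless $X\in B(x,\ell)$, and continuity of $g$ at $x$ gives
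$$\mathbb EW_\ell=1,\qquad 0\le W_\ell\le C\ell^{-p},\qquad \ell^p\,\mathbb EW_\ell^2\to\kappa. \tag{1}$$
Define
$$G_\ell=\frac1n\sum_{i=1}^nW_{\ell,i},\qquad S_{b,\ell}(z)=\frac1{n\alpha}\sum_{i=1}^nW_{\ell,i}\,(Y_i/q)^b\,\mathbb I\{Y_i>z\}.$$
By (1), $G_\ell$ has mean $1$ and variance at most $C\alpha\varepsilon^2$. Hence
$$G_\ell=1+o_{\mathbb P}(\varepsilon). \tag{2}$$
Finally, put $m_b=\varphi_b(q|x)/(\alpha q^b)$ and, for fixed $t\in\mathbb R$ and large $n$, $q_t=Q(\alpha(1+t\varepsilon))$.

**Lemma 1.** *(i) $Q$ is regularly varying at $0$ with index $-\gamma_+$. If $b\gamma_+<1$, then $\varphi_b(Q(u)|x)\sim uQ(u)^b/c_b$ as $u\to0$, and so $m_b\to1/c_b$.*

*(ii) For fixed $t$, $q_t/q\to1$. Moreover, for $b\in\mathcal L(E)$ and uniformly in $x'\in B(x,\bar\ell)$,*
$$\varphi_b(q_t|x')=\alpha q^b\big(m_b+t\varepsilon+o(\varepsilon)\big). \tag{3}$$

**Proof.** Since $Q$ is monotone and differentiable near $0$, we have $Q(u)=Q(u_0)+\int_u^{u_0}(-Q')$ for small $u_0$. Karamata's theorem gives its index. As $\bar F(\cdot|x)$ is continuous, the quantile transformation gives
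$$\varphi_b(Q(u)|x)=\int_0^uQ(w)^b\,dw,$$
and Karamata's theorem yields the rest of (i).

By monotonicity and regular variation, $Q(w)/q\to1$ uniformly for $w$ between $\alpha$ and $\alpha(1+t\varepsilon)$. The integral above then gives (3) at $x'=x$. For large $n$ we have $|q_t/q-1|\le\xi$, so replacing $x$ by $x'$ multiplies the left side by $1+o(\varepsilon)$. ∎

**Lemma 2.** *For fixed $t\in\mathbb R$, $b\ge0$ and $\ell\in\{h,k\}$,*
$$D_{b,\ell}(t):=\frac{S_{b,\ell}(q_t)-S_{b,\ell}(q)}{\varepsilon}\xrightarrow{\ \mathbb P\ }t .$$

**Proof.** Only the $Y_i$ between $q$ and $q_t$ contribute. Their contributions have the same sign, and $Y_i/q=1+o(1)$ uniformly for them. Changing $b$ thus multiplies $D_{b,\ell}(t)$ by $1+o(1)$, so we may assume $b\in E$.

Then $\mathbb ED_{b,\ell}(t)\to t$ by (1) and (3). Each of the $n$ independent terms has modulus at most $C/(n\alpha\varepsilon\ell^p)\le C\varepsilon$. Since they share one sign,
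$$\mathbb V\big(D_{b,\ell}(t)\big)\le C\varepsilon\,|\mathbb ED_{b,\ell}(t)|\to0. \qquad∎$$

### 5.2 Proofs of main results

**Proof of Theorem 1.** *Moments.* Recall that $1/(n\alpha\varepsilon^2)=\underline\ell^{\,p}$. Conditioning on $X$ and using (1) and (3) with $t=0$, we obtain $\mathbb EZ_b\to0$ and
$$\mathrm{cov}(Z_b,Z_{b'})=\frac{\underline\ell^{\,p}}{m_bm_{b'}}\Big((m_{b+b'}+o(1))\,\mathbb EW_h^2-O(\alpha)\Big)=(\underline\ell/h)^p\big(\kappa\Sigma^{(1)}_{b,b'}+o(1)\big). \tag{4}$$
In particular $Z_b=O_{\mathbb P}(1)$. Since $\bar F(q|x')\le q^{-b}\varphi_b(q|x')=O(\alpha)$ uniformly on $B(x,\bar\ell)$, the same computation gives
$$\mathbb V(U)=(\underline\ell/k)^p\big(v_n+o(1)\big),\qquad v_n=O(1). \tag{5}$$
Under (B.1), (1) shows that $\mu_n\to0$ and $v_n\to\kappa$, so that $U=O_{\mathbb P}(1)$.

*Reduction.* Fix $b\in E$ and let $V=\big(S_{b,h}(\hat q)-S_{b,h}(q)\big)/\varepsilon$. The ratio $\widehat{\mathrm{RCTM}}_b/\mathrm{RCTM}_b$ equals $S_{b,h}(\hat q)/(m_bG_h)$. By (2),
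$$G_h\Delta_b=Z_b+V/m_b+o_{\mathbb P}(1).$$
Thus $\Delta_b$ is tight if and only if $V$ is. It remains to show that $V-U=o_{\mathbb P}(1)$ whenever one of $U$, $V$ is tight.

*Comparison.* By the definition of $\hat q$ and right-continuity,
$$\hat q\le q_t\iff S_{0,k}(q_t)\le G_k\iff U\ge D_{0,k}(t)+(1-G_k)/\varepsilon. \tag{6}$$
The last right-hand side is $t+o_{\mathbb P}(1)$, by Lemma 2 and (2). Since $S_{b,h}$ is nonincreasing, $\hat q\le q_t$ implies $V\ge D_{b,h}(t)$, and $\hat q>q_t$ implies $V\le D_{b,h}(t)$. By Lemma 2 again, for fixed $t$ and $\delta>0$, with probability tending to one,
$$U\ge t+\delta\ \Rightarrow\ V>t-\delta,\qquad\qquad U\le t-\delta\ \Rightarrow\ V<t+\delta. \tag{7}$$

Fix $M>0$. With probability tending to one, (7) holds at all of the finitely many $t\in\delta\mathbb Z$ with $|t|\le M+2\delta$. If $|U-V|>3\delta$ and $\min(|U|,|V|)\le M$, one such $t$ lies between $U$ and $V$, at distance at least $\delta$ from both. This contradicts (7). Hence
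$$\mathbb P\big(|U-V|>3\delta,\ \min(|U|,|V|)\le M\big)\to0$$
for all $\delta$ and $M$, which proves the claim. ∎

**Proof of Theorem 2.** We have seen that (B.1) gives $\mu_n\to0$ and $v_n\to\kappa$. In particular Theorem 1 applies.

(i) Here $\underline\ell=h$, so $U\to0$ in $L^2$ by (5). Up to a constant, $Z_b$ is a sum of $n$ independent copies of $\zeta_b$. By (4) and Lindeberg's theorem, it suffices to check (L). We have
$$\zeta_b\le C\varepsilon h^pW_h\,(Y/q)^{\bar b}\,\mathbb I\{Y>q\},\qquad h^pW_h\le C .$$
For fixed $A$ and $\delta$ and large $n$, the event $\zeta_b>\delta$ therefore forces $Y>Aq$. Using (1) and $n\varepsilon^2h^p=1/\alpha$, we get
$$n\,\mathbb E\big(\zeta_b^2\,\mathbb I\{\zeta_b>\delta\}\big)\le C\sup_{x'\in B(x,h)}\frac{\varphi_{2\bar b}(Aq|x')}{\alpha q^{2\bar b}},$$
with $C$ independent of $A$. Now (L) follows from (B.2).

(ii) Here $\underline\ell=k$, so $Z_b\to0$ in $L^2$ by (4). The summands of $U$ are bounded by $C\varepsilon\to0$, so (5) and Lindeberg's theorem give $U\xrightarrow{d}\mathcal N(0,\kappa)$. The result follows from $\Delta_b=c_bU+o_{\mathbb P}(1)$. ∎

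### 5.3 Proofs of the complementary results

**Proof of Proposition 1.** (i) Take $z=q$ in the definition of $\omega_0(k)$.

(ii) Suppose $\omega_a(h)\to0$. By Lemma 1(i), for $A\ge1$ and uniformly on $B(x,h)$,
$$\varphi_{2\bar b}(Aq|x')\le(Aq)^{2\bar b-a}\varphi_a(q|x')\le CA^{2\bar b-a}\alpha q^{2\bar b},$$
which gives (B.2).

Next, let $\eta\in(0,1)$ and $A>\eta^{-\gamma_+}$. Eventually $Aq\ge Q(\eta\alpha)$, so Lemma 1(i) gives
$$\limsup_{n\to\infty}\frac{\varphi_{2\bar b}(Aq|x)}{\alpha q^{2\bar b}}\le\frac{\eta^{1-2\bar b\gamma_+}}{c_{2\bar b}}. \tag{8}$$
If $\gamma\le0$, this applies with $A=1+\xi$ and every $\eta$. At this value of $A$, (A.4) allows $x$ to be replaced by $x'$. Monotonicity in $A$ then gives (B.2).

(iii) Suppose first that the oscillation bound holds for all $z\ge(1-\xi)q$. Then $x$ may be replaced by $x'$ in (8) for every $A$, which gives (B.2). For $b\in E$, Fubini's theorem gives
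$$\bar F(q|x')=q^{-b}\varphi_b(q|x')-b\int_q^\infty z^{-b-1}\varphi_b(z|x')\,dz .$$
Also $|\varphi_b(z|x')-\varphi_b(z|x)|=o(\varepsilon\alpha q^b)$, uniformly in $z\ge q$ and $x'\in B(x,\bar\ell)$. Subtracting the identities at $x'$ and $x$ yields (B.1).

If the endpoint is finite, then $\varphi_b((1+\xi)q|x)=0$ for large $n$. Since $\omega_b(\bar\ell)<1$, also $\varphi_b((1+\xi)q|x')=0$ on $B(x,\bar\ell)$. Both functions vanish for larger $z$, and we are in the previous case. ∎

**Proof of Corollary 1.** (i) As in (4), $\mathrm{cov}(Z_b,U)\to-\kappa$. The Lindeberg bounds in the proof of Theorem 2 remain valid for $h=k$. Hence $((Z_b)_{b\in E},U)$ is asymptotically Gaussian, and Theorem 1 gives the result.

(ii) Condition (B.1) holds by Proposition 1(i), and $U\xrightarrow{d}N\sim\mathcal N(0,\kappa)$ as before. By (6), $\mathbb P(\hat q\le q_t)\to\mathbb P(N\ge t)$ for every $t$. By (A.1), $q_t-q=\varepsilon\alpha Q'(\alpha)(t+o(1))$. The result follows since $Q'(\alpha)=-1/f(q|x)$. ∎

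**Proof of Proposition 2.** The proof of Theorem 2 used (B.1) and (B.2) only to obtain the listed conditions, so these are sufficient.

Conversely, assume the limit holds. By Theorem 1, $Z_b+c_bU$ has a centred Gaussian limit. Its variance is bounded by (4) and (5). Being tight, it is then bounded in $L^2$, so its mean tends to $0$. Thus $\mu_n\to0$.

(i) Now $U\to0$ in $L^2$, so $Z_b$ has a nondegenerate Gaussian limit whose variance is $\lim\mathbb V(Z_b)$. Feller's converse [8, Theorem 5.12] states that, for a centred array with uniformly small variances, such convergence implies Lindeberg's condition. This gives (L), the centring being immaterial because $n(\mathbb E\zeta_b)^2=O(h^p\alpha)\to0$.

(ii) Now $U\xrightarrow{d}\mathcal N(0,\kappa)$. Along any subsequence on which the bounded sequence $v_n$ tends to some $v$, Lindeberg's theorem gives the limit $\mathcal N(0,v)$. Hence $v_n\to\kappa$. ∎

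**Proof of Proposition 3.** Let $x=0$, and let $g$ be a Lipschitz density supported in $[-1/3,1/3]$, constant and positive near $0$. Take $\mathcal K=\frac12\mathbb I_{[-1,1]}$ and
$$\bar\ell=n^{-1/2},\qquad\underline\ell=n^{-2/3},\qquad q=\tfrac14\log n,\qquad\alpha=q^{-3},\qquad\xi=\tfrac12 .$$
Let $\mathbb P(\Pi>y)=y^{-3}$ for $y\ge1$. Given $X=0$, set $Y=\Pi$, so that (A.1) holds with $\gamma=1/3$ and $Q(\alpha)=q$.

Given $X=x'\ne0$, write $s=|x'|$ and $r=\log(1/s)>1$. Set $Y=\Pi$ if $\Pi\le r$, and $Y=rT$ otherwise. Here $T>0$ is independent of $\Pi$, has a density, and satisfies
$$\mathbb P(1/r<T\le1)=0,\qquad\mathbb E\big(T\,\mathbb I\{T>1\}\big)=\tfrac32,\qquad\mathbb E\big(T^2\,\mathbb I\{T>1\}\big)=3. \tag{9}$$
The conditional law of $Y$ is continuous at $x'=0$ in total variation.

The values $3/2$ and $3$ are the first two moments of $\Pi/r$ given $\Pi>r$. Hence $\varphi_b(z|x')=\varphi_b(z|0)$ for $b\in\{1,2\}$ and $1\le z\le r$. Since $r\ge2q$ when $s\le\bar\ell$, we get $\omega_1(\bar\ell)=\omega_2(\bar\ell)=0$ for large $n$, and (A.4) holds. Note also that $r\le3q$ when $s\ge n^{-3/4}$, that is, on a proportion $1-o(1)$ of both $[-h,h]$ and $[-k,k]$. Below, $\mathcal E$ is an independent standard exponential variable.

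(i) With probability $\theta=3/(2+\sqrt2)<1$, let $T=1+\mathcal E/\sqrt2$. Otherwise let $T$ be uniform on $(0,1/r)$. Then (9) holds. So does (B.2), because
$$\varphi_2(Aq|x')\le\frac{3+\mathbb ET^3}{Aq}\qquad\text{and}\qquad\alpha q^2=\frac1q .$$
However, $\bar F(q|x')=\alpha-(1-\theta)r^{-3}$ for $0<s\le\bar\ell$. Therefore $\liminf\varepsilon\mu_n\ge(1-\theta)/27$, and $\mu_n\to\infty$. By Proposition 2, the limit fails in both regimes.

(ii) Take $h=\underline\ell$ and $k=\bar\ell$. Let $T=1+R\,\mathcal E$, where the independent variable $R$ equals $(1+1/s)/2$ with probability $s^2/(1+s^2)$, and $(1-s)/2$ otherwise. Then $\mathbb ER=\mathbb ER^2=1/2$, so (9) holds. Since $T>1$, we have $\bar F(q|x')=\alpha$ on $[-k,k]$, and (B.1) holds.

For $n^{-3/4}\le s\le h$, consider the event $\{\Pi>r,\ R>1/2,\ \mathcal E>1\}$. Its conditional probability is at least $\alpha s^2/(54e)$, and on it $Y/q\ge1/s\ge1/h$. Now $hW_h=1/(2g(0))$ on $\{|X|\le h\}$, and $\varepsilon/h\to\infty$. Hence $\zeta_1>1$ on this event for large $n$. For some $c>0$, it follows that
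$$n\,\mathbb E\big(\zeta_1^2\,\mathbb I\{\zeta_1>1\}\big)\ge c\,n\varepsilon^2h\alpha=c .$$
Thus (L) fails, and so does the limit, by Proposition 2. ∎
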